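\documentclass[12pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\bd}{\operatorname{bd}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\vol}{\operatorname{vol}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Bregman functions in Banach spaces:\\ copies of $c_0$ and cotype}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $h$ be convex and lower semicontinuous on a Banach space $X$, with closed bounded domain $C$. Bregman's condition (B) asks that norm convergence imply convergence in Bregman divergence. For continuous Legendre functions on $\RR^n$, Pauwels proved that (B) forces $C$ to be a polytope. We show that this conclusion holds for every $h$, Legendre or not, if and only if $X$ contains no copy of $c_0$. A separable space carries a Bregman function with closed bounded domain if and only if it is isomorphically polyhedral. We also quantify the obstruction. Over $n$-dimensional domains in the unit ball of an infinite dimensional $X$, the largest scale below which every subset fits in a Bregman ball is $n^{-1/q_X+o(1)}$, where $q_X$ is the infimal cotype of $X$. In Hilbert space it is exactly $2/\sqrt n$.
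\end{abstract}

\section{Introduction}

Let $X$ be a real Banach space. In the whole text, $h\colon X\to\RR\cup\{+\infty\}$ is proper, convex and lower semicontinuous, and \emph{its domain $C$ is closed}. For $x,y\in C$ and $\xi\in\partial h(x)$, the Bregman divergence is
\begin{align*}
D_h(y,x,\xi)=h(y)-h(x)-\langle \xi,y-x\rangle\geq 0.
\end{align*}
We say that $h$ is Legendre if the following hold (compare \cite{bbc}).
\begin{itemize}
\item $C$ has nonempty interior.
\item $h$ is G\^ateaux differentiable and strictly convex on $\inte C$.
\item $h'(x,y-x)=-\infty$ for all $x\in\bd C$ and $y\in\inte C$, so that $\partial h$ is empty on $\bd C$.
\end{itemize}
In this case $x\in\inte C$ and $\xi=\nabla h(x)$ above, and we write $D_h(y,x)$. Continuity on $C$ always refers to the restriction of $h$ to $C$. Neither continuity nor the Legendre property is assumed unless stated. A polytope is the convex hull of finitely many points.

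\subsection{Bregman's conditions}

Since \cite{bregman}, convergence proofs for Bregman projections, proximal methods and mirror descent have compared $D_h$ with the norm through two conditions. For all $y\in C$ and all sequences $x_k\in C$, $\xi_k\in\partial h(x_k)$, one requires
\begin{align}
D_h(y,x_k,\xi_k)\to0\quad&\Rightarrow\quad \|x_k-y\|\to0, \tag{A}\label{A}\\
\|x_k-y\|\to0\quad&\Rightarrow\quad D_h(y,x_k,\xi_k)\to0. \tag{B}\label{B}
\end{align}
As in \cite{pauwels}, a \emph{Bregman function} is a Legendre function which is continuous on $C$ and satisfies both conditions.

We will also use a quantitative form of \eqref{B}. The obvious candidate, a bound on $D_h$ in terms of $\|x-y\|$ alone, fails on every bounded domain with more than one point (Remark~\ref{rem:modulus}). One has to let the center $y$ adapt to the region considered. For $\lambda>0$, this gives the following condition.
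\begin{align}
\begin{array}{c}
\text{For every $U\subset C$ with $\diam U<\lambda$, there is $y\in C$ such that}\\[2pt]
\sup\{D_h(y,x,\xi) \mid x\in U,\ \xi\in\partial h(x)\}<+\infty.
\end{array}
\tag{B$_\lambda$}\label{Bl}
\end{align}
In words, each set of diameter less than $\lambda$ lies in a Bregman ball. If $C$ is compact, Lebesgue's number lemma shows that \eqref{B} implies \eqref{Bl} for some $\lambda>0$.

\subsection{Earlier work}

\paragraph{Finite dimension:}
Our starting point is the theorem of Pauwels \cite{pauwels}. For a Legendre function which is continuous on its compact domain $C\subset\RR^n$, it identifies \eqref{A} with strict convexity on $C$, and \eqref{B} with $C$ being a polytope. Failure of \eqref{B} on a ball was also observed in \cite{azizian}. Convergence and divergence of the algorithms themselves, again in $\RR^n$, are studied for example in \cite{bolte,chen,li}.

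\paragraph{Infinite dimension:}
Legendre and Bregman functions on Banach spaces are developed, under several systems of axioms, in \cite{bbc,butnariu,reem}. We are not aware of a description of the domains, or of the spaces, on which \eqref{B} can hold up to the boundary. We also know of no estimate of its dependence on the dimension.

\paragraph{Polyhedral spaces:}
Following Klee \cite{klee}, a norm is polyhedral if all finite dimensional sections of its unit ball are polytopes. A space is isomorphically polyhedral if it has an equivalent polyhedral norm. The basic example is $c_0$, and Fonf \cite{fonf81} proved that every infinite dimensional example contains $c_0$. Several inequivalent notions of polyhedrality are compared in \cite{durier,fonfvesely}. The one relevant here goes back, for unit balls, to Amir and Deutsch \cite{amir}.

\begin{definition}
A closed convex set $C$ is conical at $y\in C$ if there is $r>0$ such that $2x-y\in C$ for all $x\in C$ with $\|x-y\|<r$. It is quasi-polyhedral if it is conical at each of its points.
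\end{definition}

This property is preserved by finite intersections and by sections with closed affine subspaces.

\subsection{Main results}

We ask how far the polytope theorem of \cite{pauwels} extends beyond a fixed finite dimension. The first step is to find what replaces its two criteria. Recall that $h$ is locally uniformly convex on $C$ if, for $y,x_k\in C$,
\begin{align*}
J(y,x_k):=h(y)+h(x_k)-2h\left(\frac{y+x_k}{2}\right)\to0\quad\Rightarrow\quad \|x_k-y\|\to0.
\end{align*}

\begin{theorem}\label{th:domains}
Let $h$ be continuous on its closed domain $C$. Then:
\begin{itemize}
\item \eqref{B} is equivalent to $C$ being quasi-polyhedral. The necessity of this property does not use continuity.
\item If $h$ is Legendre, \eqref{A} is equivalent to local uniform convexity of $h$ on $C$.
\end{itemize}
\end{theorem}

The second result gives the exact range of validity of the polytope conclusion.

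\begin{theorem}\label{th:spaces}
Let $X$ be a Banach space.
\begin{itemize}
\item If $X$ contains no isomorphic copy of $c_0$, and $h$ satisfies \eqref{B} with $C$ closed and bounded, then $C$ is a polytope. If $X$ contains a copy of $c_0$, then some $h$ satisfies \eqref{A} and \eqref{B} with $C$ closed, bounded and infinite dimensional.
\item If $X$ is separable, there is a Bregman function on $X$ with closed bounded domain if and only if $X$ is isomorphically polyhedral.
\end{itemize}
\end{theorem}

Reflexive spaces, $L^1$ and the trace class contain no copy of $c_0$. In these spaces \eqref{B} thus fails on every infinite dimensional closed bounded domain, whatever the function. This includes domains with empty interior, such as probability densities and density operators.

The last result measures how \eqref{B} deteriorates with the dimension. For $n\geq1$, let $\lambda_n(X)$ be the supremum of all $\lambda$ such that \eqref{Bl} holds for some $h$ whose domain is closed, $n$-dimensional and contained in the closed unit ball of $X$. Recall that $X$ has cotype $q\in[2,\infty)$ with constant $K$ if
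\begin{align*}
\Big(\sum_i\|v_i\|^q\Big)^{1/q}\leq K\,\EE\Big\|\sum_i\varepsilon_iv_i\Big\|
\end{align*}
for all finite families $(v_i)$ in $X$, where the $\varepsilon_i$ are independent uniform signs. Let $q_X$ be the infimum of such $q$, with $q_X=\infty$ if there is none.

\begin{theorem}\label{th:scale}
Let $X$ be an infinite dimensional Banach space. Then $2n^{-1/q_X}\leq\lambda_n(X)\leq2$ for all $n\geq1$. Moreover:
\begin{itemize}
\item If $X$ is a Hilbert space ($p=2$) or an $L^p$ space with $2\leq p<\infty$, then $\lambda_n(X)=2n^{-1/p}$.
\item If $X$ has cotype $q$ with constant $K$, then $\lambda_n(X)\leq cKn^{-1/q}\log(n+1)$, where $c$ is universal.
\item If $X$ has cotype $2$ with constant $K$, then $\lambda_n(X)\leq c_Kn^{-1/2}$, where $c_K$ depends only on $K$.
\end{itemize}
In particular $\lambda_n(X)=n^{-1/q_X+o(1)}$ as $n\to\infty$.
\end{theorem}

The lower bound comes from cubes. Hence in Hilbert space no choice of domain and function improves on a cube with the Fermi--Dirac entropy. A scale independent of the dimension is available exactly when $X$ has no finite cotype.

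Theorem~\ref{th:domains} gathers Propositions~\ref{prop:necessary}, \ref{prop:sufficient} and~\ref{prop:A}. Theorem~\ref{th:spaces} is proved in Section~\ref{sec:bounded}, where the passage from countably many supporting hyperplanes to $c_0$ and to polyhedral norms follows Fonf. Theorem~\ref{th:scale} is proved in Section~\ref{sec:scale}. Weak convergence and unbounded domains are treated in Section~\ref{sec:extensions}.

\section{Condition (B)}

\subsection{Intuition: sections and facets do not decide}

Two natural substitutes for polytopes are the sets defined locally by finitely many inequalities, and the sets whose finite dimensional sections are polytopes. The following examples in $\RR\times c_0$, in the spirit of \cite{durier}, show that neither class is the right one:
\begin{align*}
C_1&=\{(t,x)\mid \|x\|_\infty\leq t\leq1\},\\
C_2&=\{(t,x)\in C_1\mid 2x_i\leq t+1/i\text{ for all }i\geq1\}.
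\end{align*}

Near a point with $t>0$, only finitely many inequalities defining $C_1$ matter, because $x_i\to0$. Near the origin $C_1$ is a cone. So $C_1$ is quasi-polyhedral, although infinitely many facets meet at the origin.

On a finite dimensional subspace of $c_0$ there is $N$ such that $|x_i|\leq\|x\|_\infty/2$ for all $i>N$. On a finite dimensional section of $C_2$, all inequalities of large index are therefore redundant, and the section is a polytope. However, the points $p_i=(1/i,e_i/i)\in C_2$ tend to $0$ and $2p_i\notin C_2$. So $C_2$ is not conical at $0$, and by Theorem~\ref{th:domains} no function with domain $C_2$ satisfies \eqref{B}. Applying \cite{pauwels} to sections cannot detect this.

\subsection{First implication}

\begin{proposition}\label{prop:necessary}
If \eqref{B} holds at a point $y\in C$, then $C$ is conical at $y$.
\end{proposition}

In \cite[Lemma 1]{pauwels}, essential smoothness makes the divergence explode at the end of a chord through the interior. The next lemma obtains the same effect from a variational principle, with no smoothness and no interior.

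\begin{lemma}\label{lem:explode}
Let $x,y\in C$ and $s>0$ be such that $z=x+s(x-y)\notin C$. Then
\begin{align*}
\sup\{D_h(y,x',\xi)\mid \|x'-x\|\leq3s\|x-y\|,\ \xi\in\partial h(x')\}=+\infty.
\end{align*}
\end{lemma}

\begin{proof}
Subtracting a continuous affine minorant does not change the divergences, so we assume $h\geq0$. Fix $L>1$ and set $F=h+L\|\cdot-z\|$. Ekeland's principle gives $x'\in C$ which minimizes $F+\|\cdot-x'\|$ and satisfies $F(x')\leq F(x)$. The last inequality yields $\|x'-z\|\leq\|x-z\|+h(x)/L$. Hence $\|x'-x\|\leq3\|x-z\|=3s\|x-y\|$ for large $L$.

By the sum rule, $\xi+\eta+\zeta=0$ for some $\xi\in\partial h(x')$ and $\eta,\zeta\in X^*$ with $\langle\eta,x'-z\rangle=L\|x'-z\|$ and $\|\zeta\|\leq1$. Therefore
\begin{align*}
\langle\xi,z-x'\rangle\geq(L-1)\|z-x'\|\geq(L-1)\dist(z,C).
\end{align*}
We have $s(x'-y)=(z-x')-(1+s)(x-x')$ and $\langle\xi,x-x'\rangle\leq h(x)-h(x')$. It follows that
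\begin{align*}
sD_h(y,x',\xi)&\geq sh(y)-sh(x')+\langle\xi,z-x'\rangle-(1+s)(h(x)-h(x'))\\
&\geq(L-1)\dist(z,C)-(1+s)h(x).
\end{align*}
Since $C$ is closed, $\dist(z,C)>0$, and we let $L\to\infty$.
\end{proof}

\begin{remark}\label{rem:modulus}
If $C$ is bounded and not a point, let $x$ be an endpoint of a maximal segment of $C$ and let $y\neq x$ lie on this segment. Lemma~\ref{lem:explode} applies for all $s>0$. So $D_h(y,\cdot,\cdot)$ is unbounded near $x$, however close $y$ is to $x$.
\end{remark}

\begin{proof}[Proof of Proposition~\ref{prop:necessary}]
If $C$ is not conical at $y$, there are $x_k\in C$ with $x_k\to y$ and $2x_k-y\notin C$. Lemma~\ref{lem:explode} with $s=1$ provides $x_k'$ and $\xi_k\in\partial h(x_k')$ with $\|x_k'-y\|\leq4\|x_k-y\|$ and $D_h(y,x_k',\xi_k)\geq k$. Thus \eqref{B} fails at $y$.
\end{proof}

\subsection{Reverse implication}

The reflected point $2x-y$ is already used for polyhedra in \cite{pauwels}.

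\begin{proposition}\label{prop:sufficient}
If $C$ is quasi-polyhedral and $h$ is continuous on $C$, then \eqref{B} holds.
\end{proposition}

\begin{proof}
Whenever $\xi\in\partial h(x)$, $s>0$ and $x+s(x-y)\in C$, the subgradient inequality gives
\begin{align}\label{eq:upper}
0\leq D_h(y,x,\xi)\leq h(y)-h(x)+\frac{h(x+s(x-y))-h(x)}{s}.
\end{align}
If $x_k\to y$, this applies with $x=x_k$ and $s=1$ for large $k$. The right hand side tends to $0$ by continuity.
\end{proof}

\section{Condition (A)}

Comparisons of the following kind are standard in the study of total and uniform convexity \cite{butnariu,biz}. We give the argument because boundary points are included.

\begin{proposition}\label{prop:A}
Let $h$ be Legendre and continuous on $C$. Then \eqref{A} holds if and only if $h$ is locally uniformly convex on $C$.
\end{proposition}

\begin{proof}
Let $y\in C$, $x\in\inte C$ and $m=(x+y)/2\in\inte C$. Inequality \eqref{eq:upper} at $m$ with $s=1$, and the inequality $h(m)\geq h(x)+\langle\nabla h(x),y-x\rangle/2$, give
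\begin{align*}
D_h(y,m)\leq J(y,x)\leq D_h(y,x).
\end{align*}
By the second inequality, local uniform convexity implies \eqref{A}.

Conversely, assume \eqref{A} and let $J(y,x_k)\to0$ with $x_k\in C$. By continuity there are $x_k'\in\inte C$ with $\|x_k'-x_k\|\to0$ and $J(y,x_k')\to0$. The first inequality and \eqref{A} give $(x_k'+y)/2\to y$, hence $x_k\to y$.
\end{proof}

Strict convexity is no longer enough. Set $\phi(t)=t\log t-t+1$ for $t>0$ and $\phi(0)=1$. On the closed unit ball of $c_0$, the function $h(x)=\sum_i2^{-i}(\phi(1-x_i)+\phi(1+x_i))$ is Legendre, continuous and strictly convex. Yet $D_h(0,e_k/2)\to0$.

\section{Bounded domains}\label{sec:bounded}

\subsection{First implication}

\begin{proposition}\label{prop:c0}
Let $C\subset X$ be nonempty, bounded and quasi-polyhedral. Then $C$ is a polytope, or the closed linear span of $C-C$ contains a copy of $c_0$.
\end{proposition}

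Two lemmas describe the structure of quasi-polyhedral sets.

\begin{lemma}\label{lem:interior}
A nonempty quasi-polyhedral set $C$ has nonempty interior in its closed affine hull.
\end{lemma}

\begin{proof}
Let $Q_m$ be the set of $y\in C$ such that $2x-y\in C$ for all $x\in C$ with $\|x-y\|<1/m$. These sets are closed and cover $C$. By Baire's theorem, after a translation, $0\in C$ and there are $m$ and $0<\rho<1/m$ such that every $y\in C$ with $\|y\|\leq\rho$ lies in $Q_m$. Taking $x=0$, we get $-y\in C$ for all such $y$. The convex cone $Y=\bigcup_{t>0}tC$ is therefore a linear subspace.

Let $y\in Y$ with $\|y\|\leq\rho$. Then $2^{-j}y\in C$ for large $j$. Since $0\in Q_m$, we may double this point $j$ times and obtain $y\in C$. So $Y$ and $C$ have the same intersection with the closed ball of radius $\rho$. It follows that $Y$ is closed and that $0$ is interior to $C$ in $Y$.
\end{proof}

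\begin{lemma}\label{lem:countable}
Let $X$ be separable and $C\neq X$ be quasi-polyhedral, with $0\in\inte C$. There is a bounded sequence $(a_i)_{i\geq1}$ in $X^*$ such that $a_i\leq1$ on $C$, and each $y\in\bd C$ satisfies $\langle a_i,y\rangle=1$ for some $i$.
\end{lemma}

\begin{proof}
Let $(p_i)$ be dense in $\bd C$. Choose supporting functionals $a_i$ with $a_i\leq1$ on $C$ and $\langle a_i,p_i\rangle=1$. They are bounded because $0\in\inte C$. Given $y\in\bd C$, some $p_i$ is close enough to $y$ to have $2p_i-y\in C$. Then $2-\langle a_i,y\rangle\leq1$, so $\langle a_i,y\rangle=1$.
\end{proof}

We also use the following theorem \cite{bessaga}.

\begin{lemma}[Bessaga and Pe{\l}czy\'nski]\label{lem:bp}
Let $Z$ be a Banach space containing no copy of $c_0$, and let $v_k\in Z$. If the sums $\sum_{j\leq k}\varepsilon_jv_j$ are bounded over all $k$ and all signs, then $\sum_j\varepsilon_jv_j$ converges, uniformly in the signs.
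\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:c0}]
Suppose first that $C$ is finite dimensional, hence compact. Each $x\in C$ close to a given $y\in C$ is the midpoint of $y$ and $2x-y\in C$. So $y$ has a neighborhood with no extreme point, except possibly $y$. By compactness there are finitely many extreme points, and $C$ is a polytope.

Now let $C$ be infinite dimensional. By Lemma~\ref{lem:interior}, we may assume that $0$ is interior to $C$ in the closed span $Y$ of $C-C$. Let $Z$ be a separable infinite dimensional closed subspace of $Y$. Apply Lemma~\ref{lem:countable} to $C\cap Z$ in $Z$, and let $\gamma$ be the gauge of $C\cap Z$. It is continuous, positive outside $0$, and $a_i\leq\gamma$. What remains is a version of Fonf's theorem on countable boundaries \cite{fonf81,flp}, whose proof we include.

We choose inductively $v_k\in\ker a_1\cap\dots\cap\ker a_k$ such that
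\begin{align*}
\max_{\varepsilon_j=\pm1}\gamma\Big(\sum_{j\leq k}\varepsilon_jv_j\Big)=1-2^{-k}.
\end{align*}
To do so, take $v\neq0$ in this intersection and set $v_k=tv$. The maximum is continuous in $t$, equals $1-2^{-(k-1)}$ at $t=0$, and tends to infinity with $t$. So a suitable $t$ exists.

All these signed sums lie in the bounded set $C$. Assume that $Z$ contains no copy of $c_0$. By Lemma~\ref{lem:bp}, the infinite signed sums form a compact set, on which the maximum of $\gamma$ is $1$. Thus some $y=\sum_j\varepsilon_jv_j$ is a boundary point of $C\cap Z$ in $Z$, and $\langle a_i,y\rangle=1$ for some $i$. But $a_i$ vanishes on $v_j$ for $j\geq i$, so
\begin{align*}
\langle a_i,y\rangle\leq\gamma\Big(\sum_{j<i}\varepsilon_jv_j\Big)<1,
\end{align*}
a contradiction.
\end{proof}

\subsection{Reverse implication}

\begin{proposition}\label{prop:exist}
Let $X$ be separable and $C$ be quasi-polyhedral with nonempty interior. Then $C$ is the domain of a Bregman function. If $X^*$ is separable, this function can be taken $C^1$ on $\inte C$.
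\end{proposition}

\begin{proof}
A separable space has an equivalent norm $N$ which is locally uniformly rotund and G\^ateaux differentiable outside $0$. If the dual is separable, $N$ can moreover be taken Fr\'echet differentiable outside $0$ \cite[Chapter II]{dgz}. Then $N^2$ is locally uniformly convex and G\^ateaux differentiable, and it is $C^1$ in the second case. If $C=X$, take $h=N^2$.

Otherwise assume $0\in\inte C$ and let $(a_i)$ be given by Lemma~\ref{lem:countable}. With $\phi$ as above, set
\begin{align*}
h(x)=N(x)^2+\sum_{i\geq1}2^{-i}\phi(1-\langle a_i,x\rangle),\qquad x\in C.
\end{align*}
The series converges uniformly on bounded subsets of $C$, so $h$ is continuous on $C$. Near an interior point, the numbers $1-\langle a_i,x\rangle$ stay in a compact subset of $(0,\infty)$ which does not depend on $i$. The series is therefore $C^1$ on $\inte C$. The term $N^2$ makes $h$ locally uniformly convex, and in particular strictly convex.

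Let $x\in\bd C$ and $y\in\inte C$, and choose $i$ with $\langle a_i,x\rangle=1$. Since $\langle a_i,y\rangle<1$, the $i$-th term has derivative $-\infty$ at $x$ in the direction $y-x$. The sum of the other terms is convex and finite on $[x,y]$, so its derivative in this direction is not $+\infty$. Hence $h'(x,y-x)=-\infty$, and $h$ is Legendre. Propositions~\ref{prop:sufficient} and~\ref{prop:A} give \eqref{B} and \eqref{A}.
\end{proof}

The last ingredient is the separable case of Fonf's structure theorem \cite{fonf81,fonf00}.

\begin{lemma}[Fonf]\label{lem:fonf}
Let $X$ be a separable Banach space with a polyhedral norm. Then $X^*$ is separable, and there is a sequence $(b_i)_{i\geq1}$ in $X^*$ such that $\|x\|=\max_i|\langle b_i,x\rangle|$ for all $x$, the maximum being attained.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:spaces}]
We begin with the second item. Let $C$ be the bounded domain of a Bregman function, translated so that $0\in\inte C$. By Proposition~\ref{prop:necessary}, $C\cap(-C)$ is quasi-polyhedral. It is the unit ball of an equivalent norm, and its finite dimensional sections are polytopes by Proposition~\ref{prop:c0}.

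Conversely, give $X$ a polyhedral norm and take $(b_i)$ from Lemma~\ref{lem:fonf}. We use a perturbation which is also due to Fonf (see \cite{flp}):
\begin{align*}
C=\{x\mid(1+1/i)|\langle b_i,x\rangle|\leq1\text{ for all }i\geq1\}.
\end{align*}
This closed convex set contains the ball of radius $1/2$. Each $y\in C$ has $\|y\|<1$, since the maximum in Lemma~\ref{lem:fonf} is attained. So $(1+1/i)\|x\|<1$ for all $x$ near $y$ and all large $i$. Near $y$, the set $C$ is thus defined by finitely many affine inequalities, and it is conical at $y$. Proposition~\ref{prop:exist} provides a Bregman function with domain $C$, which is even $C^1$ on $\inte C$.

In the first item, the case without $c_0$ follows from Propositions~\ref{prop:necessary} and~\ref{prop:c0}. If a subspace $Y$ of $X$ is isomorphic to $c_0$, the second item gives a Bregman function on $Y$ with bounded domain. Extend it by $+\infty$ to $X$. Subgradients of the extension restrict to subgradients on $Y$, with the same divergences, so \eqref{A} and \eqref{B} are preserved.
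\end{proof}

\section{Condition (B$_\lambda$)}\label{sec:scale}

In this section $C$ is compact, of dimension $n\geq1$, and contained in the closed unit ball of $X$. We first remove the function from the problem.

\begin{lemma}\label{lem:faces}
If \eqref{Bl} holds, then $C$ is a polytope with the following property:
\begin{align}
\text{the faces of $C$ which meet a given set of diameter $<\lambda$ have a common point.}
\tag{F$_\lambda$}\label{Fl}
\end{align}
Conversely, if $C$ is a polytope satisfying \eqref{Fl} and $h$ is continuous on $C$, then \eqref{Bl} holds.
\end{lemma}

\begin{proof}
Let $U\subset C$ be nonempty with $\diam U<\lambda$. For small $\rho>0$, the set $U'=\{x\in C\mid\dist(x,U)\leq\rho\}$ still has diameter less than $\lambda$. Let $y$ be given by \eqref{Bl} for $U'$. If $x\in U$ and $s>0$ satisfies $3s\|x-y\|\leq\rho$, Lemma~\ref{lem:explode} forces $x+s(x-y)\in C$. Every face containing $x$ must then contain $y$, which proves \eqref{Fl}. In particular, distinct extreme points are at distance at least $\lambda$. They are finitely many, and $C$ is a polytope.

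For the converse, let $y\in C$ belong to all the facets which meet the closure of $U$. The inequalities defining these facets are active at $y$, so they hold at $x+s(x-y)$ for all $x\in C$ and $s>0$. The other facet inequalities have slack bounded away from $0$ on $U$. Hence there is $s>0$ such that $x+s(x-y)\in C$ for all $x\in U$, and \eqref{eq:upper} bounds the divergence on $U$.
\end{proof}

\subsection{Hilbert and $L^p$ spaces}

\begin{proposition}\label{prop:lp}
Let $X$ be a Hilbert space ($p=2$) or an $L^p$ space with $2\leq p<\infty$. If the polytope $C$ satisfies \eqref{Fl}, then $\lambda\leq2n^{-1/p}$.
\end{proposition}

The proof extracts from the faces of $C$ a separated dyadic tree, in the sense of James \cite{james}, of depth $n$.

\begin{proof}
We show by induction on $k$ that each $k$-dimensional face $F$ contains a point $m_F$ such that
\begin{align*}
\|m_F\|^p\leq1-k(\lambda/2)^p.
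\end{align*}
This is true for vertices. Let $k\geq1$. The facets $G$ of $F$ are faces of $C$ with no common point. By \eqref{Fl}, the finite set of the points $m_G$ has diameter at least $\lambda$. Choose $G,G'$ with $\|m_G-m_{G'}\|\geq\lambda$, and set $m_F=(m_G+m_{G'})/2$. Clarkson's inequality gives
\begin{align*}
\|m_F\|^p+\Big\|\frac{m_G-m_{G'}}{2}\Big\|^p\leq\frac{\|m_G\|^p+\|m_{G'}\|^p}{2}\leq1-(k-1)(\lambda/2)^p,
\end{align*}
which completes the induction. For $F=C$ we obtain $n(\lambda/2)^p\leq1$.
\end{proof}

\subsection{Spaces of finite cotype}

\begin{proposition}\label{prop:cotype}
Let $X$ have cotype $q$ with constant $K$. If the polytope $C$ satisfies \eqref{Fl}, then $\lambda\leq cKn^{-1/q}\log(n+1)$, with $c$ universal. If $q=2$, then $\lambda\leq c_Kn^{-1/2}$.
\end{proposition}

Trees cannot prove this, since the unit ball of $L^1$, a space of cotype $2$, contains separated trees of every depth. We use volume instead, in the manner of Besicovitch's inequality for cubes \cite{besicovitch}. The difficulty is that $C$ has arbitrary combinatorial type.

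\begin{lemma}\label{lem:cube}
If the polytope $C$ satisfies \eqref{Fl}, there are $1$-Lipschitz functions $d_1,\dots,d_n\colon X\to\RR$ such that the image of $C$ under $\Phi=(d_1,\dots,d_n)$ contains $(0,\lambda/2)^n$.
\end{lemma}

\begin{proof}
Fix faces $G_0\subset G_1\subset\dots\subset G_n=C$ with $\dim G_i=i$. Define the type of a facet $F$ as the least $i\in\{0,\dots,n\}$ such that $G_i\not\subset F$. Every type occurs, because each proper face, including the empty one, is the intersection of the facets containing it. The only facet of type $n$ is $G_{n-1}$.

Let $F_i$ have type $i$ for each $i$. For $i\geq1$, the set $G_i\cap F_i$ is a proper face of $G_i$ containing $G_{i-1}$, so it equals $G_{i-1}$. Also $G_0\cap F_0=\emptyset$. Hence $F_0\cap\dots\cap F_n=\emptyset$. Let $W_i$ be the union of the facets of type $i$. By \eqref{Fl},
\begin{align}\label{eq:types}
\text{no set of diameter $<\lambda$ meets all of $W_0,\dots,W_n$.}
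\end{align}

We need the following form of Sperner's lemma.

\smallskip
\noindent\textbf{Claim.} \emph{Label the vertices of a triangulation of $C$ with $0,\dots,n$, so that no vertex in $W_i$ has label $i$. Then the number of $n$-simplices carrying all labels is odd.}
\smallskip

\noindent\textbf{Proof of the claim.} We use induction on the dimension, the case of a point being trivial. By the usual double counting, this number has the parity of the number of $(n-1)$-simplices in the relative boundary of $C$ with labels $0,\dots,n-1$. Such a simplex can only lie in a facet of type $n$, that is, in $G_{n-1}$. The label $n$ is not used on $G_{n-1}$. Each facet of $G_{n-1}$ has the form $F\cap G_{n-1}$ for another facet $F$ of $C$, and its type for the chain $G_0\subset\dots\subset G_{n-1}$ is the type of $F$. The induction hypothesis therefore applies to $G_{n-1}$, and the claim follows.
\smallskip

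Set $d_i=\dist(\cdot,W_i)$ for $1\leq i\leq n$, and fix $t\in(0,\lambda/2)^n$. Label $x\in C$ with the least $i\geq1$ such that $d_i(x)>t_i$, and with $0$ if there is none. For $i\geq1$, the label $i$ is not used on $W_i$. If $x\in W_0$ had label $0$, then $x$ and a nearest point in each of $W_1,\dots,W_n$ would form a set of diameter at most $2\max_it_i<\lambda$, against \eqref{eq:types}.

By the claim, every triangulation has a simplex carrying all labels. Let the mesh tend to $0$, and let $x$ be a limit point of these simplices. The label $i$ gives $d_i(x)\geq t_i$ and the label $0$ gives $d_i(x)\leq t_i$. Hence $\Phi(x)=t$.
\end{proof}

We quote three facts of convex geometry. The first is Urysohn's inequality, and the second is due to Figiel, Tomczak-Jaegermann and Pisier; see \cite[Chapters 1--3]{pisier} for both. The third is the volume ratio theorem of Bourgain and Milman \cite{bourgain}, written in John's position.

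\begin{lemma}\label{lem:local}
Let $E$ be an $n$-dimensional normed space with unit ball $B_E$. Given a linear identification of $E$ with $\RR^n$, let $\|\cdot\|_*$ be the dual norm and $g$ a standard Gaussian vector. There is a universal constant $c_1$ such that:
\begin{enumerate}
\item For every identification, $\vol(B_E)^{1/n}\leq c_1\,\EE\|g\|_*/n$.
\item For some identification, $\EE\|g\|\;\EE\|g\|_*\leq c_1n\log(n+1)$.
\item If $E$ has cotype $2$ with constant $K$, then for some identification $B_E$ contains the Euclidean unit ball and $\vol(B_E)^{1/n}\leq c_K'n^{-1/2}$, where $c_K'$ depends only on $K$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:cotype}]
Translate $C$ so that it contains $0$, and let $E$ be its span. Then $C\subset2B_E$. Identify $E$ with $\RR^n$ and set
\begin{align*}
\Delta=\max\Big\{\prod_{i=1}^n\|u_i\|^{1/n}\ \Big|\ (u_i)\text{ an orthonormal basis of }\RR^n\Big\}.
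\end{align*}
The map $\Phi$ of Lemma~\ref{lem:cube}, restricted to $E$, is differentiable almost everywhere, with $\|\nabla d_i\|_*\leq1$. At a point where these gradients are independent, let $(u_i)$ be their Gram--Schmidt orthonormalization. Then
\begin{align*}
|\det D\Phi|=\prod_{i=1}^n\langle\nabla d_i,u_i\rangle\leq\prod_{i=1}^n\|u_i\|\leq\Delta^n.
\end{align*}
The area formula gives $(\lambda/2)^n\leq\vol\Phi(C)\leq\Delta^n\vol C$. Therefore, for every identification,
\begin{align}\label{eq:volume}
\lambda\leq4\Delta\vol(B_E)^{1/n}.
\end{align}

Let $(u_i)$ be any orthonormal basis. By the inequality of means and the cotype inequality,
\begin{align*}
\prod_i\|u_i\|^{1/n}\leq\Big(\frac1n\sum_i\|u_i\|^q\Big)^{1/q}\leq Kn^{-1/q}\,\EE\Big\|\sum_i\varepsilon_iu_i\Big\|\leq\sqrt{\frac\pi2}\,Kn^{-1/q}\,\EE\|g\|.
\end{align*}
The last step is Jensen's inequality, since $g$ has the law of $\sum_i\varepsilon_i|g_i|u_i$ and $\EE|g_i|=\sqrt{2/\pi}$. With the identification of item 2 of Lemma~\ref{lem:local}, inequality \eqref{eq:volume} and item 1 yield
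\begin{align*}
\lambda\leq4\sqrt{\pi/2}\;c_1^2\,Kn^{-1/q}\log(n+1).
\end{align*}
If $q=2$, use the identification of item 3 instead. Then $\Delta\leq1$, and \eqref{eq:volume} gives $\lambda\leq4c_K'n^{-1/2}$.
\end{proof}

\subsection{Sharpness}

Cubes are placed in $X$ by means of the following theorem \cite{maurey}.

\begin{lemma}[Maurey and Pisier]\label{lem:mp}
Let $X$ be infinite dimensional. For all $n\geq1$ and $\delta>0$, there are $v_1,\dots,v_n\in X$ such that $(1+\delta)^{-1}\|t\|_{q_X}\leq\|\sum_it_iv_i\|\leq\|t\|_{q_X}$ for all $t\in\RR^n$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:scale}]
With these vectors, $C=\{\sum_it_iv_i\mid|t_i|\leq n^{-1/q_X}\}$ lies in the unit ball. Its opposite facets are at distance at least $\lambda=2n^{-1/q_X}/(1+\delta)$. A set of diameter less than $\lambda$ meets no two opposite facets, so the facets which it meets share a vertex. Each proper face is an intersection of facets, so \eqref{Fl} holds. By Lemma~\ref{lem:faces}, every continuous convex function on $C$ satisfies \eqref{Bl}. Letting $\delta\to0$ gives $\lambda_n(X)\geq2n^{-1/q_X}$. An infinite dimensional $L^p$ space contains $\ell_p^n$ isometrically, so the same construction attains $2n^{-1/p}$ there.

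For the upper bounds, Lemma~\ref{lem:faces} reduces \eqref{Bl} to \eqref{Fl}. Distinct vertices are then at distance at least $\lambda$, so $\lambda\leq2$. The three items follow from Propositions~\ref{prop:lp} and~\ref{prop:cotype}. If $q_X<\infty$, the second item applies to every $q>q_X$, which gives the exponent. If $q_X=\infty$, then $\lambda_n(X)=2$.
\end{proof}

\section{Extensions}\label{sec:extensions}

\subsection{Weak convergence}

In infinite dimension, accumulation points of an algorithm are usually weak ones, so one would like to have \eqref{B} for weakly convergent sequences. For this stronger condition the exception of $c_0$ disappears.

\begin{corollary}
Let $X$ be any Banach space and let $C$ be closed and bounded. Assume that $D_h(y,x_k,\xi_k)\to0$ whenever $x_k\to y$ weakly and $\xi_k\in\partial h(x_k)$. Then $C$ is a polytope.
\end{corollary}

\begin{proof}
Condition \eqref{B} holds, so $C$ is quasi-polyhedral. By Lemma~\ref{lem:interior}, we may assume that $0$ is interior to $C$ in its closed span $Y$. If $C$ is not a polytope, then $Y$ contains $c_0$ by Proposition~\ref{prop:c0}, hence a weakly null sequence of unit vectors $w_k$. Let $x_k=t_kw_k$, where $t_k>0$ is the largest number with $t_kw_k\in C$. The $t_k$ are bounded, so $x_k\to0$ weakly. Lemma~\ref{lem:explode} with $y=0$ and $s=1/k$ gives $x_k'$ and $\xi_k\in\partial h(x_k')$ such that $\|x_k'-x_k\|\to0$ and $D_h(0,x_k',\xi_k)\geq k$. Since $x_k'\to0$ weakly, this contradicts the assumption.
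\end{proof}

\subsection{Unbounded domains}

Theorem~\ref{th:domains} and Proposition~\ref{prop:exist} allow $C$ to be unbounded. In a separable space, the domains of Bregman functions are therefore exactly the quasi-polyhedral sets with nonempty interior. Hilbert space has nontrivial examples, such as $\{x\in\ell_2\mid x_i\geq-1\text{ for all }i\}$ and the cone $\{(t,x)\in\RR\times\ell_2\mid\|x\|_\infty\leq t\}$. The obstruction persists on bounded sections.

\begin{corollary}
Assume that $X$ contains no copy of $c_0$. Let $V$ be a closed affine subspace such that $C\cap V$ is bounded and infinite dimensional. Then \eqref{B} fails at some $y\in C\cap V$.
\end{corollary}

\begin{proof}
Otherwise $C\cap V$ is quasi-polyhedral by Proposition~\ref{prop:necessary}, which contradicts Proposition~\ref{prop:c0}.
\end{proof}

\subsection{Remaining assumptions}

Closedness of the domain cannot be removed. On the open unit ball of a Hilbert space, $-\log(1-\|x\|^2)$ is $C^1$, so it satisfies \eqref{B} at every point of its domain.

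In the second item of Theorem~\ref{th:spaces}, polyhedrality is necessary in every Banach space, but our construction uses separability. We do not characterize the nonseparable spaces which carry a Bregman function with bounded domain. We also do not decide whether the logarithm in Theorem~\ref{th:scale} is needed for general spaces of cotype $q>2$.

Finally, our results concern conditions \eqref{A} and \eqref{B} as stated. Their failure rules out the convergence proofs which rely on them, and does not by itself show that an algorithm diverges.

\begin{thebibliography}{99}
\small

\bibitem{amir} D. Amir and F. Deutsch. Suns, moons, and quasi-polyhedra. \emph{J. Approx. Theory} 6, 1972.

\bibitem{azizian} W. Azizian, F. Iutzeler, J. Malick and P. Mertikopoulos. The rate of convergence of Bregman proximal methods: local geometry versus regularity versus sharpness. \emph{SIAM J. Optim.} 34, 2024.

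\bibitem{bbc} H. H. Bauschke, J. M. Borwein and P. L. Combettes. Essential smoothness, essential strict convexity, and Legendre functions in Banach spaces. \emph{Commun. Contemp. Math.} 3, 2001.

\bibitem{besicovitch} A. S. Besicovitch. On two problems of Loewner. \emph{J. London Math. Soc.} 27, 1952.

\bibitem{bessaga} C. Bessaga and A. Pe{\l}czy\'nski. On bases and unconditional convergence of series in Banach spaces. \emph{Studia Math.} 17, 1958.

\bibitem{bolte} J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. \emph{Math. Program.} 195, 2022.

\bibitem{bourgain} J. Bourgain and V. D. Milman. New volume ratio properties for convex symmetric bodies in $\RR^n$. \emph{Invent. Math.} 88, 1987.

\bibitem{bregman} L. M. Bregman. The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming. \emph{USSR Comput. Math. Math. Phys.} 7, 1967.

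\bibitem{butnariu} D. Butnariu and A. N. Iusem. \emph{Totally Convex Functions for Fixed Points Computation and Infinite Dimensional Optimization}. Kluwer, 2000.

\bibitem{biz} D. Butnariu, A. N. Iusem and C. Z\u{a}linescu. On uniform convexity, total convexity and convergence of the proximal point and outer Bregman projection algorithms in Banach spaces. \emph{J. Convex Anal.} 10, 2003.

\bibitem{chen} H. Chen, J. Fan and A. M.-C. So. A unified framework for iterate convergence of Bregman proximal methods. arXiv:2608.05536, 2026.

\bibitem{dgz} R. Deville, G. Godefroy and V. Zizler. \emph{Smoothness and Renormings in Banach Spaces}. Longman, 1993.

\bibitem{durier} R. Durier and P. L. Papini. Polyhedral norms in an infinite dimensional space. \emph{Rocky Mountain J. Math.} 23, 1993.

\bibitem{fonf81} V. P. Fonf. Polyhedral Banach spaces. \emph{Math. Notes} 30, 1981.

\bibitem{fonf00} V. P. Fonf. On the boundary of a polyhedral Banach space. \emph{Extracta Math.} 15, 2000.

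\bibitem{flp} V. P. Fonf, J. Lindenstrauss and R. R. Phelps. Infinite dimensional convexity. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1. North-Holland, 2001.

\bibitem{fonfvesely} V. P. Fonf and L. Vesel\'y. Infinite-dimensional polyhedrality. \emph{Canad. J. Math.} 56, 2004.

\bibitem{james} R. C. James. Some self-dual properties of normed linear spaces. In \emph{Symposium on Infinite Dimensional Topology}, Ann. of Math. Studies 69, 1972.

\bibitem{klee} V. Klee. Polyhedral sections of convex bodies. \emph{Acta Math.} 103, 1960.

\bibitem{li} W. Li and K. Wei. Does policy mirror descent converge in policy with non-decomposable mirror maps? A counterexample. arXiv:2610.19853, 2026.

\bibitem{maurey} B. Maurey and G. Pisier. S\'eries de variables al\'eatoires vectorielles ind\'ependantes et propri\'et\'es g\'eom\'etriques des espaces de Banach. \emph{Studia Math.} 58, 1976.

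\bibitem{pauwels} E. Pauwels. On the nature of Bregman functions. arXiv:2302.02689, 2023.

\bibitem{pisier} G. Pisier. \emph{The Volume of Convex Bodies and Banach Space Geometry}. Cambridge University Press, 1989.

\bibitem{reem} D. Reem, S. Reich and A. De Pierro. Re-examination of Bregman functions and new properties of their divergences. \emph{Optimization} 68, 2019.

\end{thebibliography}

\end{document}
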